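\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ks}{\kappa^\star}
\newcommand{\kl}{\kappa_{\mathrm{loc}}}
\newcommand{\Vad}{V^{\mathrm{ad}}}
\newcommand{\Vna}{V^{\mathrm{na}}}

\title{The Value of Adaptivity for Structural Resolution\\ in Gaussian Simulator Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential experiments can be aimed at the aliases that earlier observations leave between competing structural models. We ask how many runs this saves when a deterministic simulator, possibly nonlinear and nonidentifiable, is observed in known Gaussian noise under a hard budget. The answer is a maximin design constant $\ks$ that depends only on pairwise response differences. For every $C>\ks$ and all large $n$, one fixed design with at most $Cn$ runs simulates every adaptive policy with $n$ runs. Every nonnegative risk, at every state, grows by at most a factor independent of $n$. This factor depends on $C$ and on the number of measured coordinates, and tends to one as $C$ grows. The constant $\ks$ is finite and sharp whenever the normalized response differences are precompact and no response is isolated, which includes all nonconstant analytic simulators on connected compact parameter sets. For $C<\ks$, a two-stage policy then beats every nonadaptive design by a factor exponential in $n$. A separation at the same threshold occurs in resolution-aware experimental design with exponentially small, family-specific false-exclusion tolerances. For regular simulators and a fixed common tolerance in $(0,1/2)$, the sharp constant is the local version of $\ks$.
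\end{abstract}

\section{Introduction}

An experiment that compares structural models must contend with nuisance variables that persist from one observation to the next. Fotias \cite{fotias} proposed Resolution-Aware Experimental Design (RAED) for this setting. The analyst reports a nonempty set of candidate families, bounds the probability of dropping the true one, and prefers experiments that make the set small. The main obstacle is aliasing: states from different families can produce nearly the same response. The theory in \cite{fotias} covers one experiment. It leaves open sequential designs, in which each new test targets the aliases that have survived so far.

We ask how much such targeting can be worth. Suppose that each run of test $e$ returns
\[
Y=m_e(\theta)+\text{standard Gaussian noise},
\]
where the state $\theta$ contains both structure and nuisance and is the same in every run. For a design measure $\xi$ on the library of tests, put
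\begin{equation}
\kappa(\xi)=\sup_{\theta,\theta'}
\frac{\max_e|m_e(\theta)-m_e(\theta')|^2}{\int|m_e(\theta)-m_e(\theta')|^2\,\xi(\mathrm de)},
\qquad
\ks=\inf_\xi\kappa(\xi).
\label{eq:kappa}
\end{equation}
Thus $\kappa(\xi)$ is the largest factor by which a tailored test improves on $\xi$ in separating two given states.

First-order decay gives a concrete example. Let $m_t(\theta)=e^{-\theta t}$, with unknown rate $\theta\in[1,R]$ and measurement time $t$. Rates near $\theta$ are best separated at $t=1/\theta$. An adaptive policy can locate $\theta$ roughly and then measure there, whereas a fixed design must cover about $\log R$ time scales. This suggests a gain of order $\log R$ for pairwise questions. Our results show that no decision problem offers a larger gain, up to a bounded factor in risk. Table~\ref{tab:values} lists this and other cases.

\begin{table}[ht]
\centering\small
\begin{tabular}{ll}
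\toprule
Simulator & Value of $\ks$\\
\midrule
Finite library $\cE$ & at most $|\cE|$\\
Scalar linear regression with $d$ identifiable parameters & $d$\\
First-order decay with rate in $[1,R]$ & $(4/e^2+o(1))\log R$\\
Analytic in $\theta$ on a compact set, with arbitrary aliasing & finite\\
Infinitely differentiable & can be infinite\\
\bottomrule
\end{tabular}
\caption{\textbf{The design constant.} Precise assumptions are given in Section~\ref{sec:values}.}
\label{tab:values}
\end{table}

It is not clear in advance that a pairwise quantity can answer the question. Valid resolution compares mixtures over nuisance states, and mixtures can be indistinguishable although all their components are far apart. Moreover, the risks of interest may be very small, so an additive error in total variation does not preserve them. The paper makes three contributions, all for known Gaussian noise and hard budgets.
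\begin{enumerate}[leftmargin=1.5em]
\item \textbf{A multiplicative simulation theorem.} Suppose a $D$-dimensional Gaussian observation separates every pair of states at least $1/\lambda$ times as far as $n$ runs of any test, where $\lambda<1$. Then it can generate the transcript of any $n$-run adaptive policy while inflating the probability of every event by at most $(1-\lambda)^{-D}$. The theorem needs no identifiability, smoothness, or compactness of the state space. Some dependence on $D$ is necessary.

\item \textbf{The exact adaptivity gap.} For $C>\ks$, one fixed design with $Cn$ runs matches all $n$-run policies in all decision problems, up to a factor in risk independent of $n$. Under a precompactness condition and in the absence of isolated responses, this fails exponentially for every $C<\ks$. It fails even if the nonadaptive design is randomized and tailored to the problem. Both conditions hold for nonconstant analytic simulators on connected compact sets, however singular their aliases are.

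\item \textbf{Guarantees for structural resolution.} When $\ks<\infty$, one fixed design with $O(n/\varepsilon^2)$ runs comes within $\varepsilon$ of the best adaptive normalized resolution. The implied constant depends only on the simulator, so the design serves all definitions of the families, all tolerances, and all tail levels at once. For regular simulators at a fixed tolerance in $(0,1/2)$, we also find the sharp budget ratio.
\end{enumerate}

After reviewing related work, we formulate the sequential problem, prove the simulation theorem and its converse, and evaluate the constant. Longer proofs are in the appendices.

\section{Related Work}

\paragraph{Sequential design and controlled sensing.}
Chernoff \cite{chernoff} introduced asymptotically optimal adaptive discrimination, and our lower bounds use his idea of estimating the state before choosing the test. Adaptive and open-loop error exponents for finitely many hypotheses are studied in \cite{nitinawarat}. Learned policies are now common in Bayesian design \cite{foster}. Recent comparisons of adaptive and static designs treat particular objectives, such as best-arm identification in linear bandits \cite{maiti} and estimation of a fixed target \cite{pvm}. We compare the experiments themselves, so one statement covers all objectives.

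\paragraph{Comparison of statistical experiments.}
Exact garbling and additive deficiency go back to Blackwell and Le Cam \cite{blackwell,lecam}. Both are applied to RAED in \cite{fotias}. For repeated sampling of a given experiment, large-sample dominance is governed by R\'enyi divergences \cite{mu,farooq,haapasalo}. Li and Liu \cite{liliu} obtain sharp conversion rates under optional stopping. These results concern finitely many states and a fixed source experiment. Adaptive choice among tests can be simulated exactly when the library has a Blackwell-greatest element \cite{song}, and in special Gaussian models \cite{cheng}. Local asymptotic representations of adaptive experiments are developed in \cite{hirano}, and our Theorem~\ref{thm:regular} uses a linearization of that kind. Our main theorems allow a continuum of states, nonlinear responses, and singular aliases, and they preserve exponentially small risks. We know of no earlier sharp comparison with these features.

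\paragraph{Maximin design.}
The reciprocal of $\kappa(\xi)$ is a standardized maximin efficiency \cite{dette97,dms}, taken here over all pairs of states. In linear regression it is the G-criterion of Kiefer and Wolfowitz \cite{kw}. Braess and Dette \cite{braess} study how maximin designs spread out as the parameter range grows. The criterion is therefore of a classical type. Its identification with the adaptivity gap is the new point.

\paragraph{Gaussian comparison and likelihood envelopes.}
The one-run step of our proof is a Slepian--Kahane interpolation \cite{slepian,kahane}. Aishwarya and Li \cite{aishwarya} proved that contracting the input of a Gaussian channel cannot increase mutual information. Proposition~\ref{prop:info}(i) is an adaptive version of that fact. Our kernel combines the lower envelope of likelihoods, whose mass is the Doeblin coefficient \cite{makur}, with weights resembling Gr\"unwald's e-posterior \cite{grunwald}. Its error is measured in max-divergence, as in differential privacy \cite{dwork}.

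\paragraph{Identification in analytic models.}
Finitely many experiments identify everything that is identifiable in an analytic model \cite{sontag,alberti}. Noetherian arguments also give stability estimates \cite{carstea} and Bernstein inequalities for analytic families \cite{francoise}. We use this standard method only to verify our precompactness hypothesis.

\section{Sequential Resolution-Aware Design}

\subsection{Simulators, policies, and designs}

Let $\Theta$ be a measurable space of states and $\cE$ a compact metric space of tests. A \emph{simulator} is a jointly measurable map $(e,\theta)\mapsto m_e(\theta)\in\R^p$ that is continuous in $e$. A run of test $e$ returns an independent draw from $N(m_e(\theta),I_p)$. A known noise covariance is absorbed by whitening. We write $\varphi_p$ for the standard normal density on $\R^p$, $\Phi$ for the univariate distribution function, and
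\[
\Delta(\theta,\theta')=\max_{e\in\cE}|m_e(\theta)-m_e(\theta')|.
\]
Distinct states may have $\Delta=0$. We assume only that $\Delta$ is not identically zero.

An \emph{$n$-run policy} $\sigma$ draws a seed $U$ whose law does not depend on $\theta$. It chooses each test $e_t$ as a measurable function of $(U,Y_1,\dots,Y_{t-1})$. The transcript $\omega=(u,y_1,\dots,y_n)$ has law $P^\sigma_\theta$, with density
\[
p^\sigma_\theta(\omega)=\prod_{t=1}^n\varphi_p\bigl(y_t-m_{e_t}(\theta)\bigr)
\]
relative to the product $\mathrm d\omega$ of the seed law and Lebesgue measure. A policy is a \emph{nonadaptive design} if its tests depend only on $U$. It is a \emph{fixed design} if they are deterministic.

\subsection{Validity and resolution}

Following \cite{fotias}, a \emph{RAED problem} specifies families $\Theta_1,\dots,\Theta_K\subseteq\Theta$, which may overlap. It also specifies probability measures $\mu_k,\nu_k$ on $\Theta_k$ and structural weights $\pi_k\ge0$ with sum one. A rule returns a randomized nonempty set $\Gamma\subseteq\{1,\dots,K\}$, with false-exclusion loss $L_k(\theta)=\Pp_\theta\{k\notin\Gamma\}$. It is $(\alpha,\delta)$-valid if $\rho_{\delta,\mu_k}(L_k)\le\alpha$ for every $k$, where
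\[
\rho_{0,\mu_k}(L)=\sup_{\Theta_k}L,\qquad
\rho_{\delta,\mu_k}(L)=\inf_{\eta\in\R}\Bigl\{\eta+\frac1\delta\int(L-\eta)_+\dd\mu_k\Bigr\}\quad(0<\delta\le1).
\]
These functionals are monotone and positively homogeneous. They are at least the $\mu_k$-mean, with equality at $\delta=1$. In Theorem~\ref{thm:gap}(iii) we allow family-specific tolerances $\alpha=(\alpha_k)$, as in classwise set-valued classification \cite{sadinle}.

The objective is $J=\sum_k\pi_k\int\E_\theta|\Gamma|\,\nu_k(\mathrm d\theta)$. For an experiment $P=(P_\theta)$, let $V_P(\alpha,\delta)$ be the infimum of $J$ over valid rules. The normalized resolution is $(K-V_P)/(K-1)$. We write $\Vad_n$ and $\Vna_n$ for the infima of $V_P$ over all policies and over all nonadaptive designs, respectively, with at most $n$ runs.

\subsection{Simulation up to a factor}

For $\Lambda\ge1$, an experiment $Q$ \emph{$\Lambda$-simulates} $P$ if there is a Markov kernel $G$, not depending on $\theta$, such that
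\[
(Q_\theta G)(A)\le\Lambda P_\theta(A)\qquad\text{for every state $\theta$ and event $A$.}
\]
The case $\Lambda=1$ is Blackwell dominance.

\begin{proposition}[Transport of risks and of the RAED frontier]
\label{prop:transport}
Suppose $Q$ $\Lambda$-simulates $P$. For every rule based on $P$ there is a rule based on $Q$ whose risk is at most $\Lambda$ times as large, at every state and for every nonnegative loss. In every RAED problem,
\begin{align}
V_Q(\Lambda\alpha,\delta)-1&\le\Lambda\bigl(V_P(\alpha,\delta)-1\bigr),\label{eq:mult}\\
V_Q(\alpha,\delta)&\le V_P(\alpha,\delta)+(K-1)(1-1/\Lambda).\label{eq:repair}
\end{align}
\end{proposition}

\begin{proof}
Apply $G$ and then the given rule. The expectation of a nonnegative function grows by at most the factor $\Lambda$. Both $\mathbf 1\{k\notin\Gamma\}$ and $|\Gamma|-1$ are nonnegative, which gives \eqref{eq:mult}. For \eqref{eq:repair}, use this rule with probability $1/\Lambda$ and return the full set otherwise.
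\end{proof}

The cost in \eqref{eq:repair} does not depend on $\alpha$. By comparison, repairing a total-variation error $\varepsilon$ as in \cite{fotias} returns the full set with probability $\varepsilon/(\alpha+\varepsilon)$.

The \emph{adaptivity gap} of a simulator is the infimum of all $C$ with the following property. There is a finite $\Lambda$ such that, for all large $n$, each $n$-run policy is $\Lambda$-simulated by some nonadaptive design with at most $Cn$ runs. The design may depend on the policy.

\subsection{Separation profiles}

The \emph{profile} of a pair with $\Delta(\theta,\theta')>0$ is the function
\[
a_{\theta,\theta'}(e)=\frac{|m_e(\theta)-m_e(\theta')|^2}{\Delta(\theta,\theta')^2}\in[0,1].
\]
In \eqref{eq:kappa}, the supremum is over these pairs and $\xi$ ranges over finitely supported probability measures. Hence
\begin{equation}
1/\ks=\sup_\xi\inf_{\theta,\theta'}\int a_{\theta,\theta'}\dd\xi.
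\label{eq:game}
\end{equation}
We call the simulator \emph{tame} if its profiles form a precompact subset of $C(\cE)$. It has \emph{no isolated response} if, for every $\theta$ and $\eta>0$, some $\tilde\theta$ satisfies $0<\Delta(\theta,\tilde\theta)<\eta$. The latter holds whenever $\Theta$ is connected and $\theta\mapsto m_\cdot(\theta)\in C(\cE;\R^p)$ is continuous.

\section{Simulating Adaptive Policies with a Fixed Design}

\subsection{From pairwise distances to whole transcripts}

\begin{theorem}[Multiplicative simulation under contraction]
\label{thm:sim}
Let $n\ge1$ and $0<\lambda<1$. Suppose a measurable map $x:\Theta\to\R^D$ satisfies
\begin{equation}
\sqrt n\,\Delta(\theta,\theta')\le\lambda\,|x(\theta)-x(\theta')|\qquad\text{for all }\theta,\theta'.
\label{eq:contract}
\end{equation}
Then the observation $X\sim N(x(\theta),I_D)$ $\Lambda$-simulates every $n$-run policy, with
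\[
\Lambda=(1-\lambda)^{-D}.
\]
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:sim}.}
Given $X$, draw a transcript from
\begin{equation}
G(X,\mathrm d\omega)=\frac1{Z(X)}\,
\inf_{\vartheta\in\Theta}\Bigl\{e^{\lambda|X-x(\vartheta)|^2/2}\,p^\sigma_\vartheta(\omega)\Bigr\}\dd\omega,
\label{eq:kernel}
\end{equation}
where $Z(X)$ is the normalizing constant. The infimum is at most its value at the true state, and there the weight has mean $(1-\lambda)^{-D/2}$. It remains to show that the envelope has enough mass. We replace the policy's runs, from last to first, by Gaussian observations with mean $\lambda x(\vartheta)/\sqrt n$. By Gaussian interpolation, no replacement increases the mass. After all replacements the policy has disappeared, and a Gaussian integral gives $Z(X)\ge(1-\lambda)^{D/2}$. The complete proof is in Appendix~\ref{app:sim}.

\subsection{One design for all structural questions}

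\begin{corollary}[Finite-sample guarantee for a fixed design]
\label{cor:fixed}
Let $\xi$ put masses $\xi_1,\dots,\xi_N$ on tests $e_1,\dots,e_N$, and let $C>\kappa(\xi)$ and $n\ge1$. Let $Q$ be the fixed design that runs $e_j$ exactly $n_j=\lceil Cn\xi_j\rceil$ times, for a total of at most $Cn+N$ runs. Then $Q$ $\Lambda$-simulates every $n$-run policy, with
\[
\Lambda=\Bigl(1-\sqrt{\kappa(\xi)/C}\Bigr)^{-Np}.
\]
In every RAED problem and at every $(\alpha,\delta)$,
\[
V_Q(\Lambda\alpha,\delta)-1\le\Lambda\bigl(\Vad_n(\alpha,\delta)-1\bigr).
\]
If $0<\varepsilon<1$ and $C=\kappa(\xi)(Np/\varepsilon)^2$, then also
\[
V_Q(\alpha,\delta)\le\Vad_n(\alpha,\delta)+(K-1)\varepsilon.
\]
\end{corollary}

\begin{proof}
The scaled sample means form an observation $X\sim N(x(\theta),I_{Np})$, where $x(\theta)=(\sqrt{n_j}\,m_{e_j}(\theta))_j$. By \eqref{eq:kappa}, condition \eqref{eq:contract} holds with $\lambda^2=\kappa(\xi)/C$. Apply Theorem~\ref{thm:sim} and Proposition~\ref{prop:transport}. For the last claim, use $1-(1-\lambda)^{Np}\le Np\lambda=\varepsilon$.
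\end{proof}

The design uses no information about the families, the weights, or the operating point. It therefore remains valid when an attribute is reclassified from nuisance to structure. Because $\Lambda$ does not depend on $n$, the design also inherits every convergence rate and error exponent achieved by a sequence of $n$-run policies.

\subsection{Information and resolution under contraction}

Expected information gain (EIG) about the full state obeys a comparison with no loss factor. Structural resolution does not.

\begin{proposition}[The role of dimension]
\label{prop:info}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If \eqref{eq:contract} holds with $\lambda=1$, then $I(\theta;\omega)\le I(\theta;X)$ for every $n$-run policy and every finitely supported prior.
\item Fix $0<\lambda<1$. No finite factor independent of $D$ can replace $(1-\lambda)^{-D}$ in Theorem~\ref{thm:sim}. Moreover, for $0<\alpha<1/2$ there are two-family problems satisfying \eqref{eq:contract} with $n=1$ in which, for every $\delta$,
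\[
\Vad_1(\alpha,\delta)=1,\qquad V_X(\alpha,\delta)\ge2(1-\alpha)-o(1)\quad\text{as }D\to\infty.
\]
\end{enumerate}
\end{proposition}

The example in (ii) hides the structural label in a parity, so that the two nuisance mixtures of $X$ nearly coincide. The proof is in Appendix~\ref{app:info}.

\begin{remark}[Binary outcomes]
\label{rem:binary}
The proof of Theorem~\ref{thm:sim} uses the law of $X$ only through the bound $\E_\theta e^{\lambda|X-x(\theta)|^2/2}\le(1-\lambda)^{-D/2}$. Suppose each test returns a bit with mean $\Phi(m_e(\theta))$, where $|m_e|\le b$. This bit is the sign of a Gaussian run, so binary policies are garblings of Gaussian ones. Clip each success frequency to $[\Phi(-b),\Phi(b)]$, apply $\Phi^{-1}$, and multiply by $2\varphi_1(b)\sqrt{n_j}$. The error of the resulting coordinate is at most $2\sqrt{n_j}$ times the error of the frequency, so Hoeffding's lemma gives the required bound. The adaptivity gap of the binary model is therefore at most $\ks/(4\varphi_1(b)^2)$.
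\end{remark}

\section{The Exact Value of Adaptivity}

\subsection{Arbitrarily small risks}

\begin{theorem}[Exact adaptivity gap]
\label{thm:gap}
Suppose the simulator is tame and has no isolated response. Then $\ks<\infty$, and the adaptivity gap equals $\ks$. More precisely:
\begin{enumerate}[label=(\roman*)]
\item If $C>\ks$, there is a finite $\Lambda$ such that, for all large $n$, a single fixed design with at most $Cn$ runs $\Lambda$-simulates every $n$-run policy. This part needs neither hypothesis.
\item If $0<C<\ks$, there are $c>0$ and two-stage $n$-run policies $\sigma_n$ such that, for all large $n$, no nonadaptive design with at most $Cn$ runs $e^{cn}$-simulates $\sigma_n$.
\item For $C$ and $c$ as in (ii), there are an integer $K$ and a sequence of $K$-family RAED problems, with exponentially small family-specific tolerances $\alpha=\alpha(n)$, such that
\[
\Vad_n(\alpha,1)\le K-1+o(1),\qquad
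\Vna_{Cn}(e^{cn}\alpha,1)\ge K-1+\frac1{K-1}-o(1).
\]
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:gap}.}
Part (i) follows from Corollary~\ref{cor:fixed}. For the converse, duality in \eqref{eq:game} gives finitely many pairs $(\theta_i,\theta_i')$ such that every design serves at least one of them badly. After a small perturbation, the states $\theta_i$ have distinct responses. A short first stage identifies $i$, and the second stage runs the best test for the $i$th pair. This excludes $\theta_i'$ under $\theta_i$ at nearly the optimal exponent, for every $i$. A nonadaptive design misses that exponent for some $i$. Appendix~\ref{app:gap} gives the details.

\subsection{A fixed tolerance in regular simulators}

The problems in Theorem~\ref{thm:gap}(iii) have vanishing tolerances. At a fixed tolerance such as $\alpha=0.05$, only nearby states matter in a regular model.

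Call the simulator \emph{regular} if $\Theta\subset\R^d$ is compact and convex with nonempty interior, and the following hold. The derivative $\dot m_e(\theta)$ in $\theta$ exists near $\Theta$ and is jointly continuous. Distinct states have $\Delta>0$. Finally, $\max_e|\dot m_e(\theta)h|>0$ for all $\theta\in\Theta$ and $h\ne0$. Families may still overlap, so the structural label need not be identifiable. Define $\kl(\xi)$ and $\kl=\inf_\xi\kl(\xi)$ as before, using the local profiles
\[
a_{\theta;h}(e)=\frac{|\dot m_e(\theta)h|^2}{\max_{e'}|\dot m_{e'}(\theta)h|^2}.
\]
These are uniform limits of ordinary profiles, so $\kl\le\ks$.

\begin{theorem}[Sharp budget ratio at a fixed tolerance]
\label{thm:regular}
Suppose the simulator is regular, and fix $0<\alpha<1/2$.
\begin{enumerate}[label=(\roman*)]
\item If $C>\kl$, there are fixed designs $Q_n$ with at most $Cn$ runs and numbers $\varepsilon_n\to0$ such that, in every RAED problem and for every $\delta$,
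\[
V_{Q_n}(\alpha,\delta)\le\Vad_n(\alpha,\delta)+(K-1)\varepsilon_n.
\]
\item If $0<C<\kl$, there are $c>0$ and a sequence of two-family problems such that, for all large $n$ and every $\delta$,
\[
\Vad_n(\alpha,\delta)=1,\qquad\Vna_{Cn}(\alpha,\delta)\ge1+c.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:regular}.

\section{Evaluating the Design Constant}
\label{sec:values}

\subsection{Finite libraries and linear models}

A finite library is tame, and the uniform design gives $\ks\le|\cE|$. If the ensemble of states is also finite, \eqref{eq:game} is a linear program in the stored simulator responses.

Next let $m_e(\theta)=\langle f(e),\theta\rangle$ on a convex body in $\R^d$, where $f$ is continuous and its values span $\R^d$. For nonsingular $M=\int ff^\top\dd\xi$,
\[
\kappa(\xi)=\kl(\xi)=\max_e f(e)^\top M^{-1}f(e).
\]
The Kiefer--Wolfowitz theorem \cite{kw} states that the minimum over $\xi$ is $d$. Both sharp constants therefore equal $d$.

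\subsection{Analytic simulators}

\begin{proposition}[Analytic simulators are tame]
\label{prop:analytic}
Let $\Theta\subset\R^d$ be compact. Suppose $m$ extends to a continuous map $\cE\times W\to\mathbb C^p$ that is holomorphic in $\theta$, where $W\subset\mathbb C^d$ is an open set containing $\Theta$. Then the simulator is tame. If $\Theta$ is also connected, its adaptivity gap is finite and equals $\ks$.
\end{proposition}

The proposition places no condition on Fisher information or on the way the families intersect. Its proof is in Appendix~\ref{app:analytic}.

Smoothness is not enough. Let $\Theta=\cE=[0,1]$, and let $\chi_j\ge0$ be smooth bumps with maximum one and disjoint supports in $(0,1)$. Put
\[
m_e(\theta)=\sum_jc_j\chi_j(e)\chi_j(\theta),
\]
where the $c_j>0$ decrease fast enough that the sum is $C^\infty$. If $\theta_j$ maximizes $\chi_j$, the pair $(\theta_j,0)$ has profile $\chi_j^2$. For every $r$, the first $r$ pairs satisfy \eqref{eq:hard} below with $q_i=b=1/r$. The proof of Theorem~\ref{thm:gap}(ii) then applies for every $C$, so the gap and $\ks$ are infinite.

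\subsection{First-order decay}

\begin{proposition}[The gap for an unknown rate constant]
\label{prop:decay}
Let $m_t(\theta)=e^{-\theta t}$, with $\theta\in[1,R]$ and $t\in[0,R]$. As $R\to\infty$, both $\kl$ and $\ks$ equal $(4/e^2+o(1))\log R$.
\end{proposition}

The proof in Appendix~\ref{app:decay} shows that log-uniform measurement times attain this value.

\section{Discussion}

The results give a way to assess sequential experimentation before any policy is built. If $\kappa(\xi)$ is close to one, then $\xi$ matches every adaptive error exponent with a small increase in budget. If $\ks$ is large and Theorem~\ref{thm:gap} applies, some structural question benefits by that full factor, and two stages suffice to obtain the benefit. The gap is a worst case over questions, so a particular RAED problem may gain much less. Finite ensembles have isolated responses, and for them we prove only the upper bound.

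The factor $\Lambda$ in Corollary~\ref{cor:fixed} is large when $C$ is near $\kappa(\xi)$ or when many coordinates are measured. In that range the bound is informative only for small risks. At a fixed tolerance we have the sharp constant for regular simulators. For singular ones we have a finite bound, which depends on the allowed loss of resolution. We have not determined the sharp constant in that case, or for non-Gaussian noise.

Finally, the comparisons concern optimal rules for a correctly specified simulator. The kernel \eqref{eq:kernel} is explicit, but we do not claim that it can be sampled efficiently. Each run starts from the same physical state and the budget is hard. Carry-over between runs and budgets that hold only in expectation are outside the model.

\section{Conclusion}

For tame Gaussian simulators without isolated responses, the value of choosing tests adaptively is determined by pairs of states. A fixed design with slightly more than $\ks n$ runs reproduces every $n$-run policy up to a bounded factor in every risk. With a smaller constant, every nonadaptive design loses exponentially to a two-stage policy. Nuisance mixtures can enlarge the bounded factor, but they do not move this threshold.

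\appendix

\section{Proofs for the Simulation Theorem}

\subsection{An adaptive Gaussian comparison}

Subscripts on $f$ denote partial derivatives.

\begin{lemma}
\label{lem:compare}
Let $f:(0,\infty)^r\to[0,\infty)$ be $C^2$ and homogeneous of degree one, with $f_{ij}\ge0$ for $i\ne j$. Assume that $|w_if_i(w)|$ and $|w_iw_jf_{ij}(w)|$ are bounded by a constant times $\sum_lw_l$. Let $\theta_i\in\Theta$ and $z_i\in\R^D$ satisfy $\sqrt n\,\Delta(\theta_i,\theta_j)\le|z_i-z_j|$ for $1\le i,j\le r$. Then, for every $n$-run policy $\sigma$ and all weights $w_i>0$,
\begin{equation}
\int f\bigl((w_ip^\sigma_{\theta_i}(\omega))_i\bigr)\dd\omega
\ \ge\
\int_{\R^D}f\bigl((w_i\varphi_D(v-z_i))_i\bigr)\dd v.
\label{eq:compare}
\end{equation}
The same inequality holds for $f(w)=\min_iw_i$.
\end{lemma}

\begin{proof}
\emph{One run.} Let $u_i\in\R^p$ and $b_i\in\R^D$ satisfy $|u_i-u_j|\le|b_i-b_j|$. We claim that, for all positive weights,
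\begin{equation}
\int f\bigl((w_i\varphi_p(y-u_i))_i\bigr)\dd y\ge\int f\bigl((w_i\varphi_D(v-b_i))_i\bigr)\dd v.
\label{eq:onerun}
\end{equation}
Take independent standard Gaussian vectors $g\in\R^p$ and $g'\in\R^D$. For $s\in[0,1]$, put
\[
L_i(s)=w_i\exp\Bigl\{\sqrt s\,\langle g,u_i\rangle+\sqrt{1-s}\,\langle g',b_i\rangle-\tfrac s2|u_i|^2-\tfrac{1-s}2|b_i|^2\Bigr\},
\qquad\Psi(s)=\E f(L(s)).
\]
By homogeneity, $\Psi(1)$ and $\Psi(0)$ are the left and right sides of \eqref{eq:onerun}. The growth assumption makes $\Psi$ continuous on $[0,1]$. It also justifies differentiation and Gaussian integration by parts on $(0,1)$.

Set $S_{ij}=\langle u_i,u_j\rangle-\langle b_i,b_j\rangle$ and $M_{ij}=\E[L_iL_jf_{ij}(L)]$. Then
\[
\Psi'=\tfrac12\sum_{i,j}S_{ij}M_{ij}+\tfrac12\sum_iS_{ii}\E[L_if_i(L)]-\tfrac12\sum_iS_{ii}\E[L_if_i(L)]
=\tfrac12\sum_{i,j}S_{ij}M_{ij}.
\]
Here the first two sums come from the Gaussian terms and the third from the deterministic terms. Each $f_i$ is homogeneous of degree zero, so Euler's identity gives $\sum_jM_{ij}=0$. Consequently
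\[
\Psi'=-\tfrac14\sum_{i,j}(S_{ii}+S_{jj}-2S_{ij})M_{ij}
=\tfrac14\sum_{i\ne j}\bigl(|b_i-b_j|^2-|u_i-u_j|^2\bigr)M_{ij}\ge0.
\]
This proves \eqref{eq:onerun}.

\emph{All runs.} Put $b_i=z_i/\sqrt n$. For $0\le t\le n$, define
\[
H_t=\int f\Bigl(\Bigl(w_i\prod_{s\le t}\varphi_p\bigl(y_s-m_{e_s}(\theta_i)\bigr)\prod_{s>t}\varphi_D(v_s-b_i)\Bigr)_i\Bigr),
\]
where the integral is over the seed, $y_1,\dots,y_t$, and $v_{t+1},\dots,v_n$. To compare $H_t$ with $H_{t-1}$, fix the seed, the $y_s$ with $s<t$, and the $v_s$ with $s>t$. This determines $e_1,\dots,e_t$, and all factors with $s\ne t$ become positive weights. Inequality \eqref{eq:onerun} applies with $u_i=m_{e_t}(\theta_i)$. By Tonelli's theorem, $H_t\ge H_{t-1}$.

The left side of \eqref{eq:compare} is $H_n$. In $H_0$, make an orthogonal change of variables whose first block is $v=n^{-1/2}\sum_sv_s$. The product becomes $\varphi_D(v-z_i)$ times a probability density in the other variables that does not depend on $i$. By homogeneity, $H_0$ is the right side of \eqref{eq:compare}.

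\emph{The minimum.} For $q>0$, let $f(w)=(\sum_iw_i^{-q})^{-1/q}$ and $\beta_i=w_i^{-q}/\sum_lw_l^{-q}$. Then
\[
w_if_i=\beta_if,\qquad w_iw_jf_{ij}=(1+q)f\,\bigl(\beta_i\beta_j-\mathbf 1\{i=j\}\beta_i\bigr),
\]
so $f$ satisfies the hypotheses. Since $r^{-1/q}\min_iw_i\le f(w)\le\min_iw_i$, letting $q\to\infty$ proves the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}
\label{app:sim}

Choose states $\theta_1,\theta_2,\dots$ whose images are dense in $x(\Theta)$. By \eqref{eq:contract}, each $m_e(\vartheta)$ is a Lipschitz function of $x(\vartheta)$. The expression in braces in \eqref{eq:kernel} is therefore a continuous function of $x(\vartheta)$. Its infimum over $\Theta$ equals its infimum over the sequence, and is jointly measurable in $(X,\omega)$. Its integral $Z(X)$ is finite, because the infimum is bounded by any one term.

Fix $X$. Apply Lemma~\ref{lem:compare} to the minimum over $\theta_1,\dots,\theta_r$, with $z_i=\lambda x(\theta_i)$ and $w_i=e^{\lambda|X-x(\theta_i)|^2/2}$. Bound the right side below by taking the infimum over all of $\R^D$, and let $r\to\infty$ on the left by dominated convergence. This gives
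\[
Z(X)\ge\int_{\R^D}\inf_{u\in\R^D}e^{\lambda|X-u|^2/2}\varphi_D(v-\lambda u)\dd v.
\]
Substitute $h=u-X$ and $v'=v-\lambda X$. The exponent becomes
\[
\tfrac12\lambda|h|^2-\tfrac12|v'-\lambda h|^2
=\tfrac12\lambda(1-\lambda)|h|^2+\lambda\langle v',h\rangle-\tfrac12|v'|^2.
\]
Its minimum over $h$ is $-|v'|^2/(2(1-\lambda))$. Therefore
\[
Z(X)\ge(2\pi)^{-D/2}\int e^{-|v'|^2/(2(1-\lambda))}\dd v'=(1-\lambda)^{D/2}.
\]
In particular, \eqref{eq:kernel} defines a Markov kernel. For any state $\theta$ and event $A$, taking $\vartheta=\theta$ in the infimum gives
\[
\E_\theta G(X,A)\le(1-\lambda)^{-D/2}\,\E_\theta\bigl[e^{\lambda|X-x(\theta)|^2/2}\bigr]\,P^\sigma_\theta(A)
=(1-\lambda)^{-D}P^\sigma_\theta(A).
\]
This proves the theorem.\qed

\subsection{Proof of Proposition~\ref{prop:info}}
\label{app:info}

For (i), take $f(w)=\sum_iw_i\log(w_+/w_i)$, where $w_+=\sum_lw_l$. Then $f_i=\log(w_+/w_i)$ and $f_{ij}=1/w_+-\mathbf 1\{i=j\}/w_i$, so Lemma~\ref{lem:compare} applies with $z_i=x(\theta_i)$. When the $w_i$ are the prior masses, the two sides of \eqref{eq:compare} are the conditional entropies $H(\theta\mid\omega)$ and $H(\theta\mid X)$.

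For (ii), let $\Theta=\{\pm1\}^D$ and $x(\theta)=s\theta$, with $s>0$. The library has one test, with $m(\theta)=\lambda s\prod_j\theta_j$. Condition \eqref{eq:contract} holds with $n=1$. The families are the two parity classes, with equal weights and uniform nuisance measures. The sign of one run gives a singleton rule with error $\Phi(-\lambda s)$ at every state.

The two nuisance-averaged densities of $X$ are
\[
\prod_j\frac{\varphi_1(v_j-s)+\varphi_1(v_j+s)}2\ \pm\ \prod_j\frac{\varphi_1(v_j-s)-\varphi_1(v_j+s)}2.
\]
Their total-variation distance is $\tau=(1-2\Phi(-s))^D$. Any $\Lambda$-simulation must thus satisfy $\Lambda\Phi(-\lambda s)\ge(1-\tau)/2$. Letting $D\to\infty$ and then $s\to\infty$ rules out a dimension-free factor.

Finally, fix $s$ with $\Phi(-\lambda s)\le\alpha$, so that $\Vad_1=1$. A valid rule based on $X$ retains each family with probability at least $1-\alpha$ under its own mixture. It therefore retains that family with probability at least $1-\alpha-\tau$ under the other mixture. Hence $J\ge2(1-\alpha)-\tau$.\qed

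\section{Proofs for the Exact Value of Adaptivity}

\subsection{A finite family of hard profiles}

\begin{lemma}
\label{lem:hard}
Let $\cA\subset C(\cE)$ be a nonempty precompact set of nonnegative functions, each with maximum one. Put $v=\sup_\xi\inf_{a\in\cA}\int a\dd\xi$, over finitely supported $\xi$. Then $v>0$. If $0<C<1/v$, there are $a_1,\dots,a_r\in\cA$ and a probability vector $q$ such that
\begin{equation}
b:=\max_{e\in\cE}\sum_{i=1}^rq_ia_i(e)<\frac1C.
\label{eq:hard}
\end{equation}
\end{lemma}

\begin{proof}
Let $a_1,\dots,a_r\in\cA$ be an $\eta$-net in the uniform norm. For $\eta=1/2$, the design giving mass $1/r$ to a maximizer of each $a_i$ shows that $v\ge1/(2r)$.

Now choose $\eta$ with $v+\eta<1/C$. Every $\xi$ has $\min_i\int a_i\dd\xi\le v+\eta$. The convex set of vectors $(\int a_i\dd\xi)_i$ is thus disjoint from the open orthant $(v+\eta,\infty)^r$. A separating hyperplane has a nonnegative normal, which we normalize to a probability vector $q$. Taking $\xi$ to be a point mass gives $b\le v+\eta$.
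\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}
\label{app:gap}

Lemma~\ref{lem:hard} gives $\ks<\infty$. For (i), choose $\xi$ and $C'$ with $\kappa(\xi)<C'<C$, and apply Corollary~\ref{cor:fixed} with $C'$. For large $n$ we have $C'n+N\le Cn$.

Now let $C<\ks$. Choose pairs $(\theta_i,\theta_i')$, $1\le i\le r$, whose profiles $a_i$ satisfy \eqref{eq:hard}. Profiles vary continuously in $\Delta$. Since no response is isolated, every $\Delta$-ball contains infinitely many distinct responses. We may therefore move the $\theta_i$ slightly, preserving \eqref{eq:hard}, so that $\Delta(\theta_i,\theta_j)>0$ for $i\ne j$.

Put $\Delta_i=\Delta(\theta_i,\theta_i')$, and let $e_i^*$ maximize $a_i$. Fix constants with
\[
\sqrt{Cb}<\gamma_1<\gamma<\sqrt{1-\eta}<1,
\]
and write $\epsilon_i=\exp(-\gamma^2n\Delta_i^2/2)$.

\paragraph{The two-stage policy.}
Divide $\lfloor\eta n\rfloor$ runs as evenly as possible among a fixed finite set of tests that separates $\theta_1,\dots,\theta_r$. Let $\hat\imath$ be the least-squares choice among these states. Under $\theta_i$, the event $\hat\imath\ne i$ has exponentially small probability.

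Spend the remaining $n'\ge(1-\eta)n$ runs on $e^*_{\hat\imath}$, and let $\bar Y$ be their mean. Define disjoint events
\[
A_i=\Bigl\{\hat\imath=i,\ \ \frac{\sqrt{n'}}{\Delta_i}\bigl\langle\bar Y-m_{e_i^*}(\theta_i'),\,m_{e_i^*}(\theta_i)-m_{e_i^*}(\theta_i')\bigr\rangle>\gamma\sqrt n\,\Delta_i\Bigr\}.
\]
Given $\hat\imath=i$, the statistic in $A_i$ is $N(0,1)$ under $\theta_i'$ and $N(\sqrt{n'}\Delta_i,1)$ under $\theta_i$. Hence there is $c_0>0$ such that, for large $n$,
\begin{equation}
\Pp_{\theta_i'}(A_i)\le\epsilon_i,\qquad\Pp_{\theta_i}(A_i^c)\le e^{-c_0n}.
\label{eq:twostage}
\end{equation}
We take $c_0<\min_i\gamma^2\Delta_i^2/2$, decreasing it if necessary.

\paragraph{Nonadaptive designs.}
Fix $0<c_1<\min_i(\gamma^2-\gamma_1^2)\Delta_i^2/2$. Consider a nonadaptive design with at most $Cn$ runs and functions $\psi_i\in[0,1]$ of its transcript. We claim that
\begin{equation}
\E_{\theta_i'}\psi_i\le e^{c_1n}\epsilon_i\ \text{ for all }i
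\quad\Longrightarrow\quad
\sum_i\E_{\theta_i}\psi_i\le r-1+o(1),
\label{eq:static}
\end{equation}
uniformly over designs and functions.

Put $d_i^2=\Delta_i^2\sum_ta_i(e_t)$, which depends only on the seed. By \eqref{eq:hard}, $\sum_iq_id_i^2/\Delta_i^2\le Cbn$. The events $B_i=\{d_i^2\le Cbn\Delta_i^2\}$ therefore cover the seed space, so $\sum_i\Pp(B_i^c)\le r-1$.

Let $\ell_i=\log(p_{\theta_i}/p_{\theta_i'})$ and $\tau_i=\gamma_1^2n\Delta_i^2/2$. Then
\[
\E_{\theta_i}\psi_i\le\Pp(B_i^c)+\Pp_{\theta_i}\bigl(B_i\cap\{\ell_i>\tau_i\}\bigr)+e^{\tau_i}\E_{\theta_i'}\psi_i.
\]
Given the seed, $\ell_i\sim N(d_i^2/2,d_i^2)$ under $\theta_i$. Since $Cb<\gamma_1^2$, Chebyshev's inequality makes the middle term $O(1/n)$. The last term tends to zero by the choice of $c_1$. Summing over $i$ proves \eqref{eq:static}.

\paragraph{Part (ii).}
Fix $0<c<\min\{c_0,c_1\}$. Suppose a kernel $G$ gives an $e^{cn}$-simulation of the two-stage policy, and put $\psi_i=G(\cdot,A_i)$. By \eqref{eq:twostage},
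\[
\E_{\theta_i'}\psi_i\le e^{cn}\epsilon_i,\qquad\E_{\theta_i}\psi_i\ge1-e^{(c-c_0)n}.
\]
For large $n$ this contradicts \eqref{eq:static}.

\paragraph{Part (iii).}
Use $K=r+1$ families, indexed by $0,\dots,r$. Family $0$ is $\{\theta_1,\dots,\theta_r\}$, with uniform $\mu_0=\nu_0$, weight $\pi_0=1$, and tolerance $\alpha_0=0$. For $i\ge1$, family $i$ consists of $\theta_i'$ and the $\theta_j$ with $j\ne i$. Writing $[\theta]$ for a point mass and $Z_i\ge1$ for a normalizing constant, set
\[
\mu_i=\nu_i=\frac1{Z_i}\Bigl([\theta_i']+\epsilon_ie^{c_0n}\sum_{j\ne i}[\theta_j]\Bigr),
\qquad\alpha_i=\frac{r\epsilon_i}{Z_i}.
\]
The adaptive rule drops family $i$ on $A_i$ and drops nothing else. The $A_i$ are disjoint, so \eqref{eq:twostage} gives $\Pp_{\theta_j}(A_i)\le e^{-c_0n}$ for $j\ne i$. The rule is therefore $(\alpha,1)$-valid, with $J\le K-1+e^{-c_0n}$.

Now take an $(e^{cn}\alpha,1)$-valid rule for a nonadaptive design. Let $\psi_i$ be its conditional probability of dropping family $i$. Validity implies
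\[
\E_{\theta_i'}\psi_i\le re^{cn}\epsilon_i,\qquad
\E_{\theta_j}\psi_i\le re^{(c-c_0)n}\quad(j\ne i).
\]
It also implies that family $0$ is almost surely retained under each $\theta_j$. By \eqref{eq:static},
\[
K-J=\frac1r\sum_{i,j=1}^r\E_{\theta_j}\psi_i\le\frac{r-1}r+o(1).
\]
Since $r=K-1$, this is the stated bound.\qed

\subsection{Proof of Theorem~\ref{thm:regular}}
\label{app:regular}

Any sequence of pairs of distinct states has a subsequence of one of two kinds. Either it converges to a pair of distinct states, or both states converge to one point along a limiting direction. The profiles then converge uniformly to an ordinary or a local profile. Thus the simulator is tame. The same alternative shows that $\Delta(\theta,\theta')\ge c_2|\theta-\theta'|$ for some $c_2>0$. The local profiles form a compact set.

\paragraph{Part (i).}
Choose $\xi$, $C'$, and $\eta>0$ with $\kl(\xi)<C'<C-\eta$. The fixed design has two blocks.

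The first block allocates about $\eta n$ runs according to a design $\xi_0$ with $\kappa(\xi_0)<\infty$. Let $\hat\theta\in\Theta$ be the least-squares estimate from its scaled sample means. The fitted and true mean vectors differ by at most twice the norm of a standard Gaussian vector of fixed dimension. Hence $\sqrt n|\hat\theta-\theta|$ is bounded in probability, uniformly in $\theta$.

The second block runs the $j$th support point of $\xi$ exactly $n_j=\lceil C'n\xi_j\rceil$ times. It yields $X\sim N(x(\theta),I_D)$, as in Corollary~\ref{cor:fixed}. Appending independent noise and rotating converts $X$ into independent vectors $X_1,\dots,X_n\sim N(x(\theta)/\sqrt n,I_D)$.

Put $B=\dot x(\hat\theta)/\sqrt n$. Since $C'>\kl(\xi)$, we have $|\dot m_e(\hat\theta)h|\le|Bh|$ for all $e$ and $h$. With $B^+$ the pseudoinverse, the matrix $T_e=\dot m_e(\hat\theta)B^+$ satisfies $\|T_e\|\le1$ and $T_eB=\dot m_e(\hat\theta)$. When a policy requests test $e$ at step $t$, answer with
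\[
m_e(\hat\theta)+T_e\bigl(X_t-x(\hat\theta)/\sqrt n\bigr)+\zeta_t,
\qquad\zeta_t\sim N(0,I_p-T_eT_e^\top),
\]
using fresh noise. Given $\hat\theta$ and the past, the answer is Gaussian with identity covariance. By Taylor expansion, its mean is $m_e(\theta)+o(|\hat\theta-\theta|)$, uniformly in $e$, $\theta$, and $n$.

Given $\hat\theta$, the chain rule bounds the Kullback--Leibler divergence between the simulated and true transcripts by $n\,o(|\hat\theta-\theta|^2)$. By Pinsker's inequality, their unconditional total-variation distance is at most some $\varepsilon_n'\to0$, uniformly over states and policies.

A transported rule is thus $(\alpha+\varepsilon_n',\delta)$-valid, and its objective grows by at most $(K-1)\varepsilon_n'$. As in \cite{fotias}, restore validity by returning the full set with probability $\varepsilon_n'/(\alpha+\varepsilon_n')$. This proves (i) with $\varepsilon_n=(1+1/\alpha)\varepsilon_n'$.

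\paragraph{Part (ii).}
Lemma~\ref{lem:hard} gives local profiles $a_i=a_{\theta_i;h_i}$ satisfying \eqref{eq:hard}. By continuity, we may take the $\theta_i$ distinct and interior. Scale $h_i$ so that $\max_e|\dot m_e(\theta_i)h_i|=1$. Define $z>0$ by $\Phi(-z)=\alpha$, and choose $s$ with $s\sqrt{Cb}<z<s$. The two families have equal weights and consist of the states
\[
\theta_i^\pm=\theta_i\pm sh_i/\sqrt n,\qquad1\le i\le r.
\]
Both nuisance measures give mass $q_i$ to $\theta_i^\pm$.

A first stage of $\lceil\sqrt n\rceil$ runs identifies $i$ with probability tending to one. Spend the rest on a maximizer of $a_i$, and report the likelihood-ratio choice between $\theta_i^+$ and $\theta_i^-$. At every state the error tends to $\Phi(-s)<\alpha$. Thus $\Vad_n(\alpha,\delta)=1$ for large $n$ and every $\delta$.

For a nonadaptive design with at most $Cn$ runs, put $d_i^2=\sum_t|m_{e_t}(\theta_i^+)-m_{e_t}(\theta_i^-)|^2$. Taylor expansion and \eqref{eq:hard} give $\sum_iq_id_i^2\le4s^2Cb+o(1)$, uniformly over designs and seeds. Even when $i$ is revealed, the Bayes error for the family is at least
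\[
\E\sum_iq_i\Phi(-d_i/2)\ge\Phi\bigl(-s\sqrt{Cb}\bigr)-o(1),
\]
because $u\mapsto\Phi(-\sqrt u/2)$ is convex and decreasing. A valid rule, followed by a fair coin whenever $|\Gamma|=2$, has average error at most $\alpha+(J-1)/2$. Therefore
\[
J-1\ge2\bigl(\Phi(-s\sqrt{Cb})-\alpha\bigr)-o(1),
\]
and the limit on the right is positive.\qed

\section{Proofs for the Design Constant}

\subsection{Proof of Proposition~\ref{prop:analytic}}
\label{app:analytic}

Take any sequence $z_l=(\theta_l,\theta_l')$ with $\Delta_l=\Delta(\theta_l,\theta_l')>0$. After passing to a subsequence, $z_l\to z_0$, and all $z_l$ lie in a polydisc $B$ about $z_0$ whose closure is in $W\times W$. Let $f_{e,j}(z)$ be the $j$th coordinate of $m_e(\theta)-m_e(\theta')$, where $z=(\theta,\theta')$.

We use two standard facts about the ring of holomorphic germs at $z_0$, whose maximal ideal we denote by $\mathfrak m$. The ring is Noetherian. By Krull's intersection theorem, every ideal $I$ equals $\bigcap_k(I+\mathfrak m^k)$.

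Let $I$ be generated by all the $f_{e,j}$. Finitely many of them already generate it. Let $H$ be the space of bounded holomorphic functions on $B$ whose germs lie in $I$. Membership in $I+\mathfrak m^k$ is a linear condition on finitely many Taylor coefficients. Hence $H$ is closed in the supremum norm, and is a Banach space.

Near $z_0$, each $h\in H$ is a combination of the generators with holomorphic coefficients. Each generator is at most $\Delta_l$ in modulus at $z_l$. Thus $\sup_l|h(z_l)|/\Delta_l<\infty$. The uniform boundedness principle gives a constant $c$ such that
\[
|h(z_l)|\le c\,\|h\|_\infty\Delta_l\qquad\text{for all }h\in H\text{ and all }l.
\]
Apply this to $h=f_{e,j}-f_{e',j}$. Since $f$ is uniformly continuous on $\cE\times\bar B$, the bounded functions $e\mapsto f_{e,j}(z_l)/\Delta_l$ are equicontinuous. By the Arzel\`a--Ascoli theorem, the profiles have a uniformly convergent subsequence. This proves tameness.

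If $\Theta$ is connected, no response is isolated, and Theorem~\ref{thm:gap} applies.\qed

\subsection{Proof of Proposition~\ref{prop:decay}}
\label{app:decay}

The simulator is regular, and its local profiles are $a_\theta(t)=(\theta t)^2e^{2-2\theta t}$. For each $t$ we have $\int_1^Ra_\theta(t)\dd\theta/\theta\le e^2/4$. Averaging over log-uniform $\theta$ gives
\[
\ks\ge\kl\ge(4/e^2)\log R.
\]

For the upper bound, take rates $1\le a<b\le R$. Put $f(t)=e^{-at}-e^{-bt}$ and $v=\frac12\log(b/a)$. Frullani's integral and differentiation give
\[
\int_0^\infty f(t)^2\frac{\mathrm dt}t=2\log\cosh v,
\qquad
\max f=2e^{-v\coth v}\sinh v,
\]
with the maximum attained in $[1/b,1/a]$. The functions $2\log\cosh v$ and $e^{2-2v\coth v}\sinh^2v$ both tend to zero as $v\downarrow0$. Their derivatives are $2\tanh v$ and $2ve^{2-2v\coth v}$. The first derivative is at least the second, because $u\le e^{2(u-1)}$ for $u=v\coth v\ge1$. Hence
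\[
\int_0^\infty f^2\,\frac{\mathrm dt}t\ge\frac{e^2}4(\max f)^2.
\]

To truncate the integral, let $\beta=1-a/b$. Then $\max f\ge f(1/a)=e^{-1}(1-e^{1-b/a})\ge\beta/e$. Also $f(t)\le\beta Rt$. Treating $\beta\ge1/2$ and $\beta<1/2$ separately gives
\[
f(t)\le2\beta(1+at)e^{-at}\le2\beta(1+t)e^{-t}.
\]
The part of the integral outside $[\eta/R,1/\eta]$ is therefore at most $r(\eta)(\max f)^2$. Here $r(\eta)\to0$ as $\eta\to0$, independently of $a$, $b$, and $R$.

For $R\ge1/\eta$, use the log-uniform measure on this interval. The profiles are equicontinuous, so finitely supported designs approximate its integrals uniformly over all pairs. For small $\eta$ we obtain
\[
\ks\le\frac{\log R+2\log(1/\eta)}{e^2/4-r(\eta)}.
\]
Let $R\to\infty$ and then $\eta\to0$.\qed

\end{document}
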